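# A SHORT CONVERGENCE PROOF FOR RECURSIVE CYCLE SPINNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sequence produced by orthogonal projections never has less energy than any of its cluster points. This observation gives a short, self-contained proof of the convergence theorem of Fletcher, Ramchandran and Goyal for recursive cycle spinning. The setting is theirs: finite-length signals, an orthogonal wavelet transform, and hard thresholding, with or without windows, of coefficients strictly below levels that depend continuously on the input. From any initial signal, the estimates converge to a fixed point of every shifted denoising operator. Both conclusions follow from examining one step of the algorithm near a cluster point. No theorem on products of projections is used. An example shows that the fixed-point conclusion can fail if coefficients equal to the threshold are also removed.

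## 1. INTRODUCTION

Hard thresholding in an orthogonal wavelet basis keeps some coefficients of a signal and discards the others. It thus applies an orthogonal projection, chosen according to the signal. Shifting the basis changes the projections that are available.

Fletcher, Ramchandran and Goyal [8] proposed applying the shifted denoisers one after another, a procedure they named *recursive cycle spinning*. Their main theorem states that, for an orthogonal transform and continuous threshold levels, the estimates converge to a signal that none of the denoisers changes. They omit the proof, which they describe as lengthy. They indicate that it rests on the convergence of products of finitely many projections taken in arbitrary order.

That route involves two tasks. The theorem on products has to be proved, and its limit has to be shown to be fixed by the denoisers, which are nonlinear and discontinuous.

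In this paper, both tasks are done at once. A projection that moves a cluster point sends all nearby signals to an energy below that of the cluster point. No estimate has so little energy. Hence every step taken near a cluster point uses a projection that fixes it. This keeps the estimates nearby, and it also shows that the denoiser has nothing to remove from the cluster point. The only tools are Pythagoras' theorem, the Bolzano–Weierstrass theorem and the definition of continuity.

Sections 2 and 3 review earlier work and fix the notation. Section 4 gives the proof and uses it to identify the limit for small noise, when the coefficients of the true signal are suitably separated from the thresholds. Section 5 computes an example whose limit has a coefficient exactly at the threshold.

## 2. DENOISING AND PROJECTION TECHNIQUES

### 2.1. Thresholding in Shifted Bases

Wavelet thresholding is due to Donoho and Johnstone [5]. Coifman and Donoho [4] introduced cycle spinning, in which the estimates from several shifts are averaged.

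Let signals be vectors in $\mathbb{R}^N$ with the Euclidean norm. For $i=0,\dots,M-1$, let $U^{(i)}(k)$ be the $k$th wavelet coefficient of the signal $u$ circularly shifted by $i$. The transform is orthogonal, so for each $i$ these numbers are the coordinates of $u$ in an orthonormal basis.

For an index set $K$, let $P_{i,K}$ be the orthogonal projection that sets the coordinates $U^{(i)}(k)$, $k\in K$, to zero. These projections form a finite family $\mathcal P$. Since $\|u\|^2=\|Pu\|^2+\|u-Pu\|^2$, every $P\in\mathcal P$ satisfies

$$\|Pu\|\le\|u\|,\quad\text{with strict inequality if } Pu\ne u. \tag{1}$$

### 2.2. Products of Projections

Práger [11] proved that products of finitely many orthogonal projections, in any order, converge in finite dimensions. Amemiya and Ando [2] proved weak convergence in Hilbert space, and Ginat [9] gives a simplified proof of their result for projections. Güntürk and Thao [10] used induction on the number of subspaces to show that, in finite dimensions in particular, the trajectories have finite length. Bauschke and Tung [3] recently extended this to polyhedral cones.

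The simplest earlier argument known to the writer, and the closest to the present one, is that of Elsner, Koltracht and Neumann [6] for the more general class of paracontractions. In outline, it starts with a convergent subsequence and supposes that some map used infinitely often moves its limit. From each term it follows the trajectory to the first such map, and it shows that the resulting second subsequence has the same limit. It then extracts a third subsequence on which that map is constant and passes to the limit to obtain a contradiction. Convergence follows from the monotonicity of distances to a common fixed point. For recursive cycle spinning, a further argument is still needed to pass from the projections to the denoisers.

The combination of a cluster point with strict decrease of the norm is taken from this earlier work. Confining iterates to a ball about a cluster point is also a familiar device in the study of projection methods, *e.g.* [1]. The contribution here is the reduction of the whole theorem to a statement about one step. This removes the stopping times, the further subsequences and the separate limit argument for the denoisers.

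The accounts of [1] and [6] are from recollection. Neither the proof omitted from [8] nor the same authors' later paper [7] was available for comparison. None of the cited results is used below.

## 3. RECURSIVE CYCLE SPINNING

### 3.1. Motivating Example

Take the one-stage Haar transform with threshold $10/\sqrt2$. Denoising splits the samples into pairs and replaces both entries of a pair by their mean when they differ by less than $10$. The pair $(0,10)$ is unchanged, whereas for small $\eta>0$,

$$(0,\,10-\eta)\ \longmapsto\ (5-\eta/2,\ 5-\eta/2).$$

The denoiser is thus discontinuous, and one cannot simply take limits in a recursion built from it.

However, the jump lowers the energy of the pair from about $100$ to about $50$. It cannot occur once the energy of the estimates is close to its limiting value. The proof in Section 4 applies this reasoning to every projection that moves a cluster point.

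### 3.2. Basic Algorithm

Let $I$ be the set of indices subject to thresholding, usually those of the detail coefficients. For each shift $i$ and each $k\in I$, let $T_{ik}(u)\ge0$ be the threshold level for the input $u$. Constant levels are continuous in $u$, as are multiples of the root mean square of a subband.

As in [8, Section 2.1], basic thresholding removes the coefficients that are smaller in magnitude than their levels. Their indices form the set

$$K_i(u)=\{k\in I:\ |U^{(i)}(k)|<T_{ik}(u)\}.$$

The denoiser for shift $i$ is $D_i(u)=P_{i,K_i(u)}\,u$. Given an observation $y$, recursive cycle spinning computes

$$\hat x_0=y,\qquad \hat x_{\ell+1}=D_i(\hat x_\ell),\quad i=\ell \bmod M. \tag{2}$$

### 3.3. Windowed Thresholding

The windowed rule of [8] protects small coefficients that lie near a significant one, meaning one that is not below its level. Give each $k\in I$ a fixed window $W_{ik}\subseteq I$ containing $k$, and define $D_i$ using

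$$K_i(u)=\{k\in I:\ |U^{(i)}(j)|<T_{ij}(u)\ \text{ for all } j\in W_{ik}\}. \tag{3}$$

Basic thresholding is the case $W_{ik}=\{k\}$, so (3) is used from now on.

## 4. CONVERGENCE ANALYSIS

The following is Theorem 1 of [8].

**Theorem 1** *Let the wavelet transform be orthogonal, and let the denoisers $D_i$ use the rule (3) with continuous threshold levels. For every $y\in\mathbb R^N$, the sequence (2) converges to a signal $\hat x_\infty$ such that $D_i(\hat x_\infty)=\hat x_\infty$ for all shifts $i$.*

*Proof.* Write $\hat x_{\ell+1}=P_\ell\hat x_\ell$, where $P_\ell=P_{i,K_i(\hat x_\ell)}$ and $i=\ell\bmod M$. By (1), the norms $\|\hat x_\ell\|$ are nonincreasing. The sequence therefore has a cluster point $z$, and $\|\hat x_\ell\|\ge\|z\|$ for all $\ell$.

Consider the finitely many strict inequalities

$$\|Pu\|<\|z\|\quad(P\in\mathcal P),\qquad\quad |U^{(i)}(j)|<T_{ij}(u)\quad(\text{all } i,j). \tag{4}$$

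Their sides are continuous in $u$. Let $B$ be any open ball centered at $z$ so small that each of these inequalities that holds at $u=z$ holds throughout $B$.

Suppose $\hat x_\ell\in B$. Then

$$P_\ell z=z. \tag{5}$$

Otherwise (1) would give $\|P_\ell z\|<\|z\|$, and the choice of $B$ would give $\|\hat x_{\ell+1}\|=\|P_\ell\hat x_\ell\|<\|z\|$, which is impossible. Equation (5) has two consequences:

- a) $\hat x_{\ell+1}\in B$, because $\|\hat x_{\ell+1}-z\|=\|P_\ell(\hat x_\ell-z)\|\le\|\hat x_\ell-z\|$.
- b) $D_i(z)=z$ for $i=\ell\bmod M$, because the shift-$i$ coefficients of $z$ vanish on $K_i(\hat x_\ell)$ by (5), and $K_i(z)\subseteq K_i(\hat x_\ell)$ by the choice of $B$.

Since $z$ is a cluster point, the sequence enters $B$, and by a) it stays there. As $B$ can be arbitrarily small, $\hat x_\ell\to z$. Every shift is used after the sequence enters $B$, so b) gives $D_i(z)=z$ for all $i$. ∎

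The proof allows the threshold levels to vanish at the limit. It also applies to any order of the shifts in which each occurs infinitely often. The convergence part uses only the first group of inequalities in (4), so it works for any sequence drawn from a finite family of orthogonal projections of $\mathbb R^N$. The convergence of such products is thus proved along the way.

Equation (5) also identifies the limit when the noise is small. Let $y=x+d$, and suppose that for every shift $i$ and every $k\in I$ the true signal $x$ satisfies

$$X^{(i)}(k)=0<T_{ik}(x)\qquad\text{or}\qquad |X^{(i)}(k)|>T_{ik}(x). \tag{6}$$

Let $\Pi_i=P_{i,K_i(x)}$, and let $R_i$ be its range. For basic thresholding, $R_i$ consists of the signals whose shift-$i$ coefficients vanish at every $k\in I$ where those of $x$ do.

The next statement is Theorem 2 of [8] with one restriction made explicit: a vanishing coefficient of $x$ constrains $R_i$ only if the rule removes it. The coefficient must be subject to thresholding, have a positive level, and not be protected by a window.

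**Theorem 2** *Under the assumptions of Theorem 1, let $x$ satisfy (6). There is an $\epsilon>0$ such that, if $y=x+d$ with $\|d\|<\epsilon$, then $\hat x_\infty$ is the orthogonal projection of $y$ onto $R=\bigcap_i R_i$.*

*Proof.* By (6) and continuity, there is an open ball about $x$, of radius $\epsilon$ say, on which $K_i(u)=K_i(x)$, and hence $D_i=\Pi_i$, for all $i$. Also by (6), the shift-$i$ coefficients of $x$ vanish on $K_i(x)$. Thus $\Pi_i x=x$, and $\Pi_i$ maps the ball into itself. If $\|d\|<\epsilon$, it follows that $P_\ell=\Pi_{\ell\bmod M}$ for every $\ell$.

Equation (5) holds for all large $\ell$, so $\hat x_\infty\in R$. Each difference $\hat x_\ell-\hat x_{\ell+1}$ is orthogonal to the range of $P_\ell$, which contains $R$. Summing these differences shows that $y-\hat x_\infty$ is orthogonal to $R$. ∎

## 5. NUMERICAL EXAMPLE

The following exact computation shows that the limit can lie on a discontinuity of a denoiser, and that the strict inequality in the thresholding rule is needed.

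Use the Haar denoiser of Section 3.1 with $N=6$ and $M=2$. Index the samples so that shift $0$ pairs the positions $(0,1),(2,3),(4,5)$ and shift $1$ pairs $(1,2),(3,4),(5,0)$. Put

$$v(a)=(-2a,\ a,\ a,\ -10,\ 50,\ 100).$$

For $0<a\le1$, the shift-$0$ pairs of $v(a)$ differ by $3a$, $10+a$ and $50$. Only the first pair is averaged, giving

$$D_0(v(a))=(-a/2,\ -a/2,\ a,\ -10,\ 50,\ 100).$$

The shift-$1$ pairs of this signal differ by $3a/2$, $60$ and $100+a/2$. Again only the first is averaged, and the result is $v(a/4)$. Starting from $y=v(1)$ therefore gives $\hat x_{2m}=v(4^{-m})$ and

$$\hat x_\infty=(0,\ 0,\ 0,\ -10,\ 50,\ 100).$$

The entries in positions $2$ and $3$ differ by exactly $10$. They are left unchanged, in agreement with Theorem 1.

Now suppose that coefficients equal in magnitude to the threshold were removed as well. No tie occurs at a finite step, so the estimates and their limit would be the same. But $D_0$ would send that limit to $(0,0,-5,-5,50,100)$. Under this alternative convention the estimates still always converge, by the first part of the proof, but their limit need not be a fixed point.
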